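# Reusing mini-batches in non-smooth optimization: which samplers lead SGD to critical points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-Tuned SGD uses each mini-batch twice in order to estimate curvature. It is analyzed for smooth losses, but it is run on ReLU networks. We determine when such dependence between mini-batches is harmless, for every sampler driven by an irreducible finite Markov chain that weights the data equally in the long run. The criterion is whether a gambler who places fair bets on the next mini-batch can force a win in bounded time.

If no gambler can, then on tame piecewise-smooth losses, with regularly decaying Robbins–Monro steps and for almost every initialization and step scale, bounded runs of SGD almost surely accumulate only at Clarke critical points. The gradient estimates may be strongly biased. If some gambler can, then in high enough dimension there is a piecewise-smooth splitting of a strongly convex quadratic on which SGD, with small and slowly decaying steps, converges to a non-critical point from an open set of initializations.

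Double use and random reshuffling are in the second case. For both we also give explicit failures on a convex piecewise-linear loss. Skipping the second use with any positive probability, together with a randomization that avoids the kinks, makes bounded runs of Step-Tuned SGD accumulate only at Clarke critical points.

## 1 Introduction

Training a neural network amounts to minimizing an average $\mathcal J=\frac1N\sum_{n=1}^N\mathcal J_n$ of losses over a parameter $\theta\in\mathbb R^P$. The basic method is stochastic gradient descent (SGD),
$$\theta_{k+1}=\theta_k-\eta_k\nabla\mathcal J_{\mathsf B_k}(\theta_k),\tag{1}$$
where $\mathcal J_{\mathsf B}$ is the average of the $\mathcal J_n$ over a mini-batch $\mathsf B$. Mini-batches are often dependent. Data loaders reshuffle the data once per epoch. The Step-Tuned SGD of Castera, Bolte, Févotte and Pauwels [8] takes two steps on each mini-batch, because the difference of two gradients of the same function measures curvature.

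For smooth losses this dependence is asymptotically harmless, since gradients barely change during one step. The convergence proof of [8] rests on this fact. With ReLU activations, used in the main experiments of [8], gradients can jump during arbitrarily short steps. Existing arguments for dependent mini-batches then lead to the condition
$$0\in\frac1N\sum_{n=1}^N\partial\mathcal J_n(\theta),\tag{2}$$
where $\partial$ is the Clarke subdifferential. This is weaker than criticality, $0\in\partial\mathcal J(\theta)$. Solutions of (2) that are not critical are called *artificial*, and independent sampling is known to avoid them [2, 5]. Are artificial points a defect of the analysis, or do they attract the algorithms in use? Which samplers avoid them?

One might expect the answer to be conditional unbiasedness, on which the known avoidance proofs rely. We show that, for finite-state samplers with the correct long-run weights, it depends only on which finite sequences of mini-batches are possible.

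Our contributions are the following.

– We characterize the finite-state samplers for which bounded runs of SGD generically accumulate only at Clarke critical points of tame piecewise-smooth losses (Theorem 1).

– We prove the convergence half under general conditions that allow biased gradients and clipped adaptive step-sizes (Theorem 2).

– For every other finite-state sampler we build, in high dimension, a trap that leaves the total loss unchanged (Theorem 3).

– We give explicit convex losses on which Step-Tuned SGD and random reshuffling fail with probability tending to one as the learning rate decreases (Theorem 4), and we repair Step-Tuned SGD (Corollary 5).

**Structure of the paper.** Section 2 reviews earlier work. Section 3 introduces the criterion and Section 4 states the general results. Section 5 applies them to common training schemes. All proofs are in the appendices.

## 2 Related work

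Davis et al. [10] proved that stochastic subgradient methods with unbiased noise accumulate at Clarke critical points of tame functions, using the differential inclusion method (see [1]). Mini-batching introduces artificial points because the sum rule fails [6, 7]. Bolte and Pauwels [5] and Bianchi, Hachem and Schechtman [2] showed that SGD with independent samples generically avoids them. Its iterates miss the kinks, so each step has conditional mean proportional to $-\nabla\mathcal J(\theta_k)$. Our Lemma 6(b) is a version of their argument for missing the kinks.

For sampling without replacement, Pauwels [15] proved criticality in a generalized sense of the type (2). When all the $\mathcal J_n$ are convex, or more generally Clarke regular, (2) is ordinary criticality. Outside such cases we know of no earlier result on Clarke criticality under conditionally biased sampling, and of no earlier example of an artificial point attracting an open set under vanishing steps. Mini-batch reuse is also a practical way to reduce data-loading costs [9, 12].

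Recent counterexamples for subgradient methods concern non-convergence inside the critical set [13] and attraction to Clarke critical points that are not minimizers [14]. The mechanism in [14] is an attracting cycle at the scale of the step-size. Our traps live at the same scale, but their limits are not Clarke critical.

Two classical ideas enter our proofs. The induction in Lemma 7 is in the spirit of the face-by-face analysis of random walks in an orthant [11]. The trap uses the gambler's strategy of raising the stake after each loss.

## 3 Design of the criterion

### 3.1 Losses, step-sizes and samplers

A function on $\mathbb R^P$ is *piecewise smooth* if it is continuous and agrees at each point with one of finitely many $C^2$ functions on $\mathbb R^P$, called its *pieces*. Such functions are locally Lipschitz [16, Section 4.1]. A function is *tame* if it is definable in an o-minimal structure. Per-sample losses built from affine layers, ReLU, max-pooling and the square or cross-entropy loss have both properties. We write $\Omega$ for the set, of full measure, where every $\mathcal J_n$ is differentiable.

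A deterministic positive sequence $(a_k)$ is an *admissible schedule* if
$$a_{k+1}/a_k\to1,\qquad \sum_k a_k=\infty,\qquad\sum_k a_k^2<\infty .$$
The main example is $a_k=(k+k_0)^{-s}$ with $s\in(1/2,1)$.

A *batch* is a non-empty proper subset $\mathsf B$ of $\{1,\dots,N\}$. Its weight vector $w_{\mathsf B}\in\mathbb R^N$ equals $1/|\mathsf B|$ on $\mathsf B$ and $0$ elsewhere. We set $u=(1/N,\dots,1/N)$ and $w_k=w_{\mathsf B_k}$.

A *finite-state sampler* outputs $\mathsf B_k=\beta(\xi_k)$, where $(\xi_k)$ is an irreducible finite Markov chain, possibly periodic, and the stationary mean of $w_{\beta(\xi)}$ is $u$. For double use, the state is a batch and a counter. For reshuffling, it is a permutation and a position.

### 3.2 Betting on the next mini-batch

A *word* is a finite sequence of batches. It is *possible* if the sampler outputs it with positive probability from some state. A *bet* is a vector $c\in\mathbb R^N$ with zero sum, and it *wins* on $\mathsf B$ if $\langle c,w_{\mathsf B}\rangle>0$. A *strategy* assigns a bet $c(h)$ to every word $h$.

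**Definition.** A set of words is *beatable* if there are a strategy and an integer $m\ge1$ such that each of its words $\mathsf B^1\cdots\mathsf B^m$ of length $m$ has an index $l$ for which $c(\mathsf B^1\cdots\mathsf B^{l-1})$ wins on $\mathsf B^l$. A sampler is beatable if its set of possible words is.

**Remark 1.** Suppose that the batches are the blocks of a fixed partition, for instance single samples. Then *the sampler is beatable if and only if some word in these blocks is impossible.* Indeed, if $\mathsf B^1\cdots\mathsf B^m$ is impossible, bet $u-w_{\mathsf B^l}$ at step $l$. This wins on every block other than $\mathsf B^l$. Conversely, $u$ is a convex combination of the weights of the blocks, so each bet fails to win on some block. If all words are possible, this produces arbitrarily long words with no win.

### 3.3 Heuristic role of the kinks

Take $\mathcal J_1(x)=|x|$ and $\mathcal J_2(x)=x-|x|$, so that $\mathcal J(x)=x/2$ and $0$ is artificial. With a constant step $\eta$, any $x\in(0,\eta)$ is fixed by two steps on $\mathcal J_1$, and also by two steps on $\mathcal J_2$. Double use therefore makes no progress. The word $1,2$ would leave the interval, but it cannot occur as a pair.

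In general, oscillations across one kink can record recent batches, and other kinks can read this record. In each direction, the deviations $\nabla\mathcal J_n-\nabla\mathcal J$ then act as a bet informed by the past. These effects extend over a distance of only finitely many steps. A merely statistical advantage is eventually undone by a long losing streak, whereas a sure win can hold the iterates forever.

## 4 Theoretical results

### 4.1 Main result

**Theorem 1.** *Consider (1) with a finite-state sampler and $\eta_k=\alpha a_k$.*

*(i) Suppose that the sampler is not beatable. Let the $\mathcal J_n$ be piecewise smooth, $\mathcal J$ tame and $(a_k)$ admissible. Then for Lebesgue-almost every $(\theta_0,\alpha)\in\mathbb R^P\times(0,\infty)$, almost surely on the event that $(\theta_k)$ is bounded, $\mathcal J(\theta_k)$ converges and every accumulation point of $(\theta_k)$ is Clarke critical.*

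*(ii) Suppose that the sampler is beatable. Then there are a dimension $P$, semialgebraic piecewise-smooth $\mathcal J_n$ with $\mathcal J(\theta)=\frac14\|\theta-e_1\|^2$, an admissible schedule and a non-empty open set of pairs $(\theta_0,\alpha)$ for which every run converges to the non-critical point $0$.*

### 4.2 Tuned step-sizes

Both halves extend to tuned step-sizes. Let $\eta_k=\gamma_ka_k$, where $(a_k)$ is admissible and the random multiplier $\gamma_k$ lies in a fixed interval $[\tilde m,\tilde M]\subset(0,\infty)$. Let $(\mathcal F_k)$ be a filtration such that $\theta_0$ is $\mathcal F_0$-measurable and $(\gamma_k,\mathsf B_k)$ is $\mathcal F_{k+1}$-measurable. Consider three assumptions.

- **(A1)** Almost surely, $\theta_k\in\Omega$ for all $k$.
- **(A2)** There is $C_0$ such that $\big\|\mathbb E\big[\sum_{l=k}^{k+T-1}\gamma_l(w_l-u)\mid\mathcal F_k\big]\big\|\le C_0$ for all $k,T$.
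- **(A3)** There are an integer $L$ and positive numbers $(p_Q)_{Q\ge1}$ such that, for all $k,Q$ and every Borel map $c$ from $\mathbb R^P$ to bets,
$$\mathbb P\big(\langle c(\theta_l),w_l\rangle\le0\ \text{ for }k+L\le l<k+L+Q\ \big|\ \mathcal F_k\big)\ge p_Q .$$

**Theorem 2.** *Let the $\mathcal J_n$ be piecewise smooth and $\mathcal J$ tame, and assume (A1)–(A3). Almost surely on the event that $(\theta_k)$ is bounded, $\mathcal J(\theta_k)$ converges and every accumulation point of $(\theta_k)$ is Clarke critical.*

The next result is deterministic. At a kink, $\nabla\mathcal J_n$ may be replaced by any Clarke subgradient.

**Theorem 3.** *Let $\mathcal L$ be a beatable set of words and let $\rho\ge1$. There are integers $M,P_0$ such that for every $P\ge P_0$ one can find $\bar\eta>0$, an open cube $\mathsf U\subset\mathbb R^P$ and continuous piecewise-linear functions $Y_1,\dots,Y_N$ with $\sum_nY_n\equiv0$ for which the following holds. Suppose that*

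- *$\mathcal J_n=G_n+Y_n$, where each $G_n$ is $1$-Lipschitz on the unit ball;*
- *every finite block of consecutive batches belongs to $\mathcal L$;*
- *$0<\eta_k\le\bar\eta$, $\eta_k\to0$, and $\eta_l\le\rho\eta_k$ whenever $|l-k|\le M$;*
- *$\theta_0\in\eta_0\mathsf U$.*

*Then $\theta_k\to0$.*

The total loss is the average of the $G_n$, and these are arbitrary. The limit is therefore unrelated to the function being minimized.

### 4.3 Proof sketch

- For Theorem 2, we show that the mean gradient over a long block of steps is close to $\partial\mathcal J$. The proof is an induction on the set of pieces that can become active during the block.
- Along the kinks between these pieces, (A2) gives the correct mean. Across them, the problem reduces to a scalar walk whose drift is correct outside a bounded interval.
- That interval could only distort the mean by holding back a walk that ought to cross it. Assumption (A3) excludes this.
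- For Theorem 3, each step writes its batch into a fresh group of coordinates. The losses read this record and bet on shrinking every coordinate, with stakes raised after each loss.

## 5 Application to deep learning

### 5.1 Common samplers

In this table all batches have the same size, which divides $N$.

| Sampler | Beatable | Reason |
|---|---|---|
| Independent uniform batches | No | Each bet has mean zero, so it fails to win on some batch. |
| Each batch used twice | Yes | Bet $w_{\mathsf B}-u$, where $\mathsf B$ is the previous batch. This wins within three steps. |
| Random reshuffling or cyclic order | Yes | Bet $u-e_1$. Sample $1$ cannot lie in three consecutive batches. |
| Second use skipped with probability $p>0$ | No | All words of the independent sampler are possible. |
| Each epoch replaced by independent batches with probability $p>0$ | No | Same reason. |

### 5.2 Failure on a convex loss

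The basin in Theorem 3 shrinks with the step-size. For double use and reshuffling there are examples in which it does not. Both schemes proceed in *rounds*:

- **(a)** a round consists of two steps on a fresh uniform batch of size $b<N$;
- **(b)** a round is one pass over single samples, in a fresh uniform random order.

All steps of round $r$ have size $\alpha\gamma^{(r)}(r+1)^{-s}$, where $s\in(1/2,1)$ and $\gamma^{(r)}\in[\tilde m,\tilde M]$, an interval containing $1$. Step-Tuned SGD [8, Algorithm 2] is scheme (a), with $\gamma^{(r)}$ a clipped Barzilai–Borwein ratio computed from past gradients.

**Theorem 4.** *Fix $N\ge2$, $s,\tilde m,\tilde M$ and $R>0$. Let $P=N+1$ for scheme (a) and $P=2$ for scheme (b), and write $\theta=(x,y)\in\mathbb R\times\mathbb R^{P-1}$. There are positive constants $\lambda,C,\alpha_0$ and continuous piecewise-linear $\mathcal J_n$ with*
$$\mathcal J(x,y)=|x+1|+\lambda\|y\|_1$$
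*for which the following holds. Let $\alpha\le\alpha_0$ and let $\gamma^{(r)}$ be any deterministic function of the past mini-batch gradients. For almost every initial point with $x_0\ge1$ and $\|y_0\|_\infty\le R$,*
$$\mathbb P(\theta_k\to0)\ge1-C\exp\big(-\alpha^{-1/(1-s)}/C\big).$$

The only critical point of this loss is $(-1,0)$. Every subgradient at the limit $0$ has first coordinate $1$.

### 5.3 A repair of Step-Tuned SGD

**Algorithm 1 (Step-Tuned SGD with random skips).** Fix $\alpha>0$, $s\in(1/2,1)$ and $p\in(0,1]$. Draw $\theta_0$ from a density and set $\gamma^{(0)}=1$. In round $r=0,1,\dots$:

1. Draw independently a batch $\mathsf B$ from a fixed law with $\mathbb E w_{\mathsf B}=u$, a uniform $U\in[1/2,1]$, and a coin showing "skip" with probability $p$.
2. Set $\eta=\alpha U\gamma^{(r)}(r+1)^{-s}$ and $\theta\leftarrow\theta-\eta\nabla\mathcal J_{\mathsf B}(\theta)$.
3. Unless the coin shows "skip", set $\theta\leftarrow\theta-\eta\nabla\mathcal J_{\mathsf B}(\theta)$ again.
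4. Choose $\gamma^{(r+1)}\in[\tilde m,\tilde M]$ as a measurable function of the past. For instance, use the curvature rule of [8] and keep the old value after a skip.

**Corollary 5.** *If the $\mathcal J_n$ are piecewise smooth and $\mathcal J$ is tame, the conclusion of Theorem 2 holds for Algorithm 1.*

The factor $U$ only serves to avoid landing exactly on a kink. The skips are what provides (A3).

## 6 Conclusion

For finite-state samplers, artificial points can attract SGD exactly when the sampler is beatable. Double use and reshuffling are beatable, and an arbitrarily small probability of independent sampling removes the obstruction.

The convergence results assume bounded iterates and give no rate. The counterexamples are constructed, so they do not say how often such traps occur with standard architectures and data. Momentum is not covered, and neither is batch normalization, which couples the samples of a batch.

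## A Proof of the theoretical results

For locally Lipschitz $\mathcal J$, the map $\partial\mathcal J$ is upper semicontinuous with compact convex values, and it contains the gradient wherever the gradient exists [3]. If $\mathcal J$ is also tame, we use two further facts.

- **Chain rule** [10, Theorem 5.8]. Along an absolutely continuous curve $z$, for almost every $t$ we have $(\mathcal J\circ z)'(t)=\langle g,z'(t)\rangle$ for all $g\in\partial\mathcal J(z(t))$.
- **Sard property** [4], [10, Lemma 5.7]. The Clarke critical values form a Lebesgue-null set.

### A.1 Preliminary lemmas

**Lemma 6.** *(a) If a piecewise-smooth $F$ is differentiable at $\theta$, then some piece $f$ satisfies $f(\theta)=F(\theta)$ and $\nabla f(\theta)=\nabla F(\theta)$.*

*(b) If $f$ is $C^2$ and $a>0$, then preimages of null sets under $(\theta,\alpha)\mapsto(\theta-\alpha a\nabla f(\theta),\alpha)$ are null.*

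*Proof.* (a) For each direction $d$, some piece $f$ agrees with $F$ at $\theta+td$ along a sequence $t\downarrow0$. Then $f(\theta)=F(\theta)$ and $d\perp\nabla f(\theta)-\nabla F(\theta)$. Finitely many proper subspaces cannot cover $\mathbb R^P$, so one of these differences vanishes.

(b) For fixed $\theta$, the Jacobian $\det(I-\alpha a\nabla^2f(\theta))$ vanishes for finitely many $\alpha$. The map is therefore a local diffeomorphism outside a closed null set. ∎

Write $\sigma_\theta(v)=\max_{g\in\partial\mathcal J(\theta)}\langle v,g\rangle$. The next lemma replaces unbiasedness.

**Lemma 7.** *Under the assumptions of Theorem 2, let $\bar\theta,v\in\mathbb R^P$ and $\varepsilon>0$. There are an integer $T\ge1$ and $\delta>0$ such that, for $k\ge1/\delta$, on the event $\|\theta_k-\bar\theta\|\le\delta$,*
$$\mathbb E[S_k\mid\mathcal F_k]\le\varepsilon T,\qquad\text{where}\quad S_k=\sum_{l=k}^{k+T-1}\gamma_l\big(\langle v,\nabla\mathcal J_{\mathsf B_l}(\theta_l)\rangle-\sigma_{\bar\theta}(v)\big).$$

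*Proof.* **Notation.** List the pieces of all the losses as $(f_i)_{i\in I}$, where $f_i$ is a piece of $\mathcal J_{n(i)}$. Put $g_i=\nabla f_i(\bar\theta)$ and define the *gap* $z_i=f_i-\mathcal J_{n(i)}$.

For $\theta\in\Omega$, let $\pi_n(\theta)$ be the first index given by Lemma 6(a) for $\mathcal J_n$, and let $\pi=(\pi_1,\dots,\pi_N)$. This is a Borel map with finitely many values. Let $\Pi$ be the set of values that it takes in every neighborhood of $\bar\theta$. Only these values occur close to $\bar\theta$. Set
$$\bar g_\pi=\frac1N\sum_ng_{\pi_n},\qquad \hat g_l=\sum_nw_{l,n}\,g_{\pi_n(\theta_l)}.$$
For $\pi\in\Pi$, the vector $\bar g_\pi$ is a limit of gradients of $\mathcal J$, so it belongs to $\partial\mathcal J(\bar\theta)$.

For $A\subset I$, let $\Pi_A$ consist of the $\pi\in\Pi$ with all entries in $A$, and let $\sigma_A(v)=\max_{\pi\in\Pi_A}\langle v,\bar g_\pi\rangle$. For $k\ge1/\delta$, define
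$$E_k(A,\delta)=\big\{\|\theta_k-\bar\theta\|\le\delta\ \text{ and }\ |z_i(\theta_k)|\ge a_k/\delta\ \text{ for all }i\notin A\big\}.$$
For small $\delta$ we have $\pi(\theta_k)\in\Pi_A$ on this event, because the selected pieces have zero gap. In particular the event is null if $\Pi_A$ is empty.

Near $\bar\theta$, steps have length $O(a_k)$ and gaps are Lipschitz. Hence, given $T$ and $\delta'$, every small enough $\delta$ satisfies
$$E_k(A,\delta)\subset E_l(A,\delta')\qquad(k\le l\le k+T).\tag{3}$$

**Claim.** *If $\Pi_A\ne\emptyset$, then for all $v$ and $\varepsilon>0$ there are $T,\delta$ such that, for all $k\ge1/\delta$,*
$$\mathbb E\Big[\sum_{l=k}^{k+T-1}\gamma_l\big(\langle v,\hat g_l\rangle-\sigma_A(v)\big)\ \Big|\ \mathcal F_k\Big]\le\varepsilon T\quad\text{on }E_k(A,\delta).\tag{4}$$

The case $A=I$ gives the lemma. Indeed $\sigma_I\le\sigma_{\bar\theta}$, and for fixed $T$ the differences $\hat g_l-\nabla\mathcal J_{\mathsf B_l}(\theta_l)$ tend to zero uniformly as $\delta\to0$.

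By (3) and the tower property, $T$ in (4) may be replaced by any multiple of itself, after reducing $\delta$. We prove the claim by strong induction on $|A|$.

**Step 1: directions along the kinks.** Let
$$V=\operatorname{span}\{g_i-g_j:\ i,j\in A,\ n(i)=n(j)\},$$
and write $v=v'+v''$ with $v'\in V$ and $v''\perp V$. For $i\in A$, the number $\langle v'',g_i\rangle$ depends only on $n(i)$. Call it $\nu_{n(i)}$. Then
$$\langle v'',\hat g_l\rangle=\langle\nu,w_l\rangle,\qquad\sigma_A(v)=\sigma_A(v')+\langle\nu,u\rangle .$$
By (A2), $v''$ contributes at most $C_0\|\nu\|$ to (4), which is negligible for a large multiple of $T$. We may therefore assume $v\in V$. The case $v=0$ is trivial, so let $v\ne0$.

**Step 2: reduction to a scalar walk.** Put $\sigma=\sigma_A(v)$. Choose $\varepsilon'\in(0,\varepsilon/3]$, with $\varepsilon'\le\tilde m|\sigma|/2$ if $\sigma<0$. By induction there is a common pair $(T',\delta')$ such that, for every $i\in A$, either the events $E_l(A\setminus\{i\},\delta')$ are null, or (4) holds for $A\setminus\{i\}$ with parameters $v,\varepsilon',T',\delta'$.

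We shall take $T=qT'$, choosing first $q$ large and then $\delta$ small. The constants introduced below depend on neither. We work on $E_k(A,\delta)$, conditionally on $\mathcal F_k$.

Write $v=\sum\mu_{ij}(g_i-g_j)$, summing over the pairs that define $V$, and set
$$F=\sum\mu_{ij}(f_i-f_j)=\sum\mu_{ij}(z_i-z_j).$$
This function is $C^2$ and $\nabla F(\bar\theta)=v$. Define
$$Z_l=-F(\theta_k)/a_k+\sum_{t=k}^{l-1}\gamma_t\langle v,\hat g_t\rangle .$$
For small $\delta$, Taylor's formula and $a_{l+1}/a_l\to1$ give $|Z_l+F(\theta_l)/a_k|\le1$ and $a_l\le2a_k$ for $k\le l\le k+T$.

Let $R=1+4\sum|\mu_{ij}|/\delta'$. If $|Z_l|\ge R$, then some $i\in A$ has $|z_i(\theta_l)|\ge a_l/\delta'$. Together with (3), this shows that $E_l(A\setminus\{i\},\delta')$ occurs.

For $0\le j\le q$, put $X_j=Z_{k+jT'}$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{k+jT'}]$. Let $\Gamma_j$ be the sum of $\gamma_l$ over $k+jT'\le l<k+(j+1)T'$. The increments of $X$ are bounded by a constant $D>0$. Since $\sigma_{A\setminus\{i\}}\le\sigma_A$, the induction hypothesis gives
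$$\mathbb E_j[X_{j+1}-X_j-\sigma\Gamma_j]\le\varepsilon'T'\qquad\text{when }|X_j|\ge R.\tag{5}$$
It suffices to prove
$$\mathbb E_0\Big[X_q-X_0-\sigma\sum_{j<q}\Gamma_j\Big]\le2\varepsilon'qT'+C\tag{6}$$
with $C$ independent of $q$.

**Step 3: the case $\sigma\ge0$.** Choose a $C^2$ function $\Phi$ such that $0\le\Phi'\le1$, $\Phi'=0$ on $[-R,R]$, $\Phi'=1$ outside a bounded set, and $|\Phi''|\le2\varepsilon'T'/D^2$. By Taylor's formula and (5),
$$\mathbb E_j[\Phi(X_{j+1})-\Phi(X_j)]\le\Phi'(X_j)\big(\sigma\mathbb E_j\Gamma_j+\varepsilon'T'\big)+\varepsilon'T'\le\sigma\mathbb E_j\Gamma_j+2\varepsilon'T'.$$
Since $\Phi(x)-x$ is bounded, summing over $j$ gives (6).

**Step 4: the case $\sigma<0$.** By (5), $X$ has drift at most $-\tilde m|\sigma|T'/2$ when $X_j\le-R$. Its increments are bounded, so for a small constant $\kappa>0$ the process $e^{\kappa X_j}$ is a supermartingale as long as $X_j\le-R$. Set $H=(\log2)/\kappa$. From $X_j\le-R-H$, the conditional probability of exceeding $-R$ by time $q$ is then at most $1/2$.

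Apply (A3) to the bet
$$c_n(\theta)=\langle v,\ g_{\pi_n(\theta)}-\bar g_{\pi(\theta)}\rangle,$$
extended by zero outside $\Omega$. At a step where it does not win,
$$\langle v,\hat g_l\rangle\le\langle v,\bar g_{\pi(\theta_l)}\rangle\le\sigma,$$
so $Z$ decreases by at least $\tilde m|\sigma|$. During the first $L$ steps, $Z$ moves by a bounded amount. Hence there are an integer $q_0\ge1$ and $p_0>0$ with the following property: if $|X_j|<R$ and $j+q_0\le q$, then $X_{j+q_0}\le-R-H$ with conditional probability at least $p_0$.

After a visit to $(-R,R)$ at time $j$, there is thus conditional probability at least $p_0/2$ of no visit during $[j+q_0,q]$. The expected number of visits is therefore at most $2q_0/p_0$. Each visit contributes at most $D+|\sigma|\tilde MT'$ to the left side of (6), and (5) applies at all other times. This proves (6). ∎

### A.2 Proof of Theorem 2

For each $v\in\mathbb Q^P$ and rational $\varepsilon>0$, cover $\mathbb R^P$ by countably many open balls $B(\bar\theta,\delta)$ given by Lemma 7. Take $\delta\le\varepsilon$, and small enough that $S_k$ is uniformly bounded when $k\ge1/\delta$ and $\|\theta_k-\bar\theta\|\le\delta$. For each ball, the martingale series
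$$\sum_{k\in T\mathbb N,\ k\ge1/\delta}a_k\,\mathbf 1_{\{\|\theta_k-\bar\theta\|\le\delta\}}\big(S_k-\mathbb E[S_k\mid\mathcal F_k]\big)\tag{7}$$
converges almost surely, since $\sum a_k^2<\infty$. Fix a bounded run for which all these series converge.

Interpolate the iterates linearly, spending time $\eta_k$ on step $k$. The resulting curve $\theta(\cdot)$ is bounded and Lipschitz. Thus every sequence of translates $\theta(t_j+\cdot)$ with $t_j\to\infty$ has a locally uniformly convergent subsequence. Let $z$ be such a limit.

Suppose that $z$ stays in one of our balls during $[t,t']$. Sum $a_kS_k$ over the blocks contained in $[t_j+t,t_j+t']$. Since $a_{k+1}/a_k\to1$, this sum tends to
$$\langle v,z(t)-z(t')\rangle-\sigma_{\bar\theta}(v)(t'-t).$$
By Lemma 7 and the convergence of (7), the limit is at most $\varepsilon(t'-t)/\tilde m$.

Wherever $z$ is differentiable, we deduce that $\langle v,-z'(t)\rangle\le\sigma_{\bar\theta}(v)+\varepsilon/\tilde m$ for some $\bar\theta$ within $\varepsilon$ of $z(t)$. Let $\varepsilon\to0$. Upper semicontinuity gives $\langle v,-z'(t)\rangle\le\sigma_{z(t)}(v)$ for all rational $v$. Hence
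$$z'(t)\in-\partial\mathcal J(z(t))\quad\text{for almost every }t .$$
By the chain rule, $(\mathcal J\circ z)'=-\|z'\|^2$ almost everywhere. Consequently, if $\mathcal J(z(t_0))\ge\mathcal J(z(0))$ for some $t_0>0$, then $z$ is constant on $[0,t_0]$ and $z(0)$ is critical.

Suppose that $\mathcal J(\theta(t))$ does not converge. Choose $J_1<J_2$ strictly between its lower and upper limits, with $J_1$ not a critical value. There are infinitely many upcrossings of $[J_1,J_2]$, and each lasts at least some fixed $t_0>0$. Translating to the last passages at $J_1$ in these upcrossings gives a limit $z$ with $\mathcal J(z(0))=J_1\le\mathcal J(z(t_0))$. This makes $J_1$ a critical value, a contradiction.

So the values converge, and $\mathcal J$ is constant along every limit $z$. Every accumulation point equals $z(0)$ for such a limit, and is therefore critical. ∎

### A.3 Proof of Theorem 3

**Stakes.** Let $c$ and $m$ beat $\mathcal L$, and let $\mathcal H$ be the finite set of all words of length less than $m$. Put $\operatorname{next}(h,\mathsf B)=h\mathsf B$ if $c(h)$ does not win on $\mathsf B$ and $|h|<m-1$. Otherwise let $\operatorname{next}(h,\mathsf B)$ be the empty word.

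Starting from the empty word $h_0$, define $h_{k+1}=\operatorname{next}(h_k,\mathsf B_k)$. Time splits into *games* of at most $m$ steps, each ending at its first win.

Let $C_j=\max_{|h|=j}\|c(h)\|_\infty$. Successively for $j=0,\dots,m-1$, multiply the bets with $|h|=j$ by a large constant, so that every win at this level satisfies
$$\langle c(h),w_{\mathsf B}\rangle\ge2+\rho\sum_{l<j}(1+C_l).\tag{8}$$
Then set
$$D=1+\max_jC_j,\quad D'=(2m+3)\rho D,\quad\varepsilon=\frac1{13N^2\rho^2},\quad W=\frac{3\rho D'}\varepsilon,\quad M=\lceil m(2\rho^3W+2)\rceil .$$

**Records.** Index the first $P_0=(2M+1)|\mathcal H|N$ coordinates by triples $(i,h,n)$, where $i\in\mathbb Z/(2M+1)\mathbb Z$ is called the *slot*. Let $e(i,h,\mathsf B)\in\mathbb R^P$ equal $w_{\mathsf B}-u$ on the coordinates $(i,h,\cdot)$ and zero elsewhere.

Let $\mathsf C(i,h,\mathsf B)$ be the set of $\theta$ for which some $\tau\ge0$ satisfies
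$$\|\theta\|_\infty\le3\rho^2\tau,\qquad|\theta-\tau e(i,h,\mathsf B)|\le\varepsilon\tau\ \text{ on every coordinate of slots }i,\dots,i+M.\tag{9}$$
This is a projection of a polyhedral cone, so it is a polyhedral cone.

Two cones with different labels meet only at $0$. Indeed, suppose that $\theta\ne0$ lies in both, with scales $\tau,\tau'>0$. Each vector $e$ has an entry $-1/N$, so $\|\theta\|_\infty\ge\max(\tau,\tau')/(2N)$. The two scales are thus within a factor $6N\rho^2$ of each other.

Moreover, some coordinate is constrained by the second condition of (9) for both cones, with one vector $e$ equal to $-1/N$ there and the other non-negative. For equal slots this holds because the pairs $(h,\mathsf B)$ differ. For distinct slots it holds because one slot is among the $M$ successors of the other. Up to exchanging the cones, this coordinate gives
$$\tau/(2N)\le\varepsilon\tau'\le6N\rho^2\varepsilon\tau,$$
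contrary to the choice of $\varepsilon$.

**The losses.** For $\mathsf C=\mathsf C(i,h,\mathsf B)$ and $h'=\operatorname{next}(h,\mathsf B)$, put
$$Y_n^{\mathsf C}(\theta)=c_n(h')\|\theta\|_1-W\Big(\theta_{i+1,h',n}-\frac1N\sum_{n'}\theta_{i+1,h',n'}\Big).$$
These functions sum to zero over $n$. Define
$$\tilde Y_n=\min_{\mathsf C}\big(Y^{\mathsf C}_n+\Lambda\operatorname{dist}_\infty(\cdot,\mathsf C)\big),\qquad Y_n=\tilde Y_n-\frac1N\sum_{n'}\tilde Y_{n'} .$$
The $Y_n$ are continuous and piecewise linear, and their sum is zero. On each cone, the distance to any other cone is at least a positive constant times $\|\theta\|$. For large $\Lambda$ we therefore have $Y_n=Y_n^{\mathsf C}$ on each $\mathsf C$.

Choose a pair $(h_{-1},\mathsf B_{-1})$ whose successor is the empty word, and put $\eta_{-1}=\eta_0$. Set
$$\mathsf U=\{\theta:\|\theta-We(-1,h_{-1},\mathsf B_{-1})\|_\infty<1\},\qquad\bar\eta=\frac1{4\rho W\sqrt P}.$$

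**The invariant.** We say that step $k\ge-1$ *writes* slot $k$ modulo $2M+1$. Coordinates beyond $P_0$ are never written. We prove the following by induction on $k\ge0$.

1. $\|\theta_k\|_\infty\le2\rho W\eta_k$.
2. Every coordinate not written during steps $k-M,\dots,k-1$ has size at most $D'\eta_k$.
3. $\theta_k$ is in the interior of $\mathsf C(k-1,h_{k-1},\mathsf B_{k-1})$.

These hold for $k=0$. Assume that they hold at all times $l<k$. Those iterates lie in the open unit ball, and
$$\theta_{l+1}=\theta_l+W\eta_l\,e(l,h_l,\mathsf B_l)-\eta_ld_l,\qquad\|d_l\|_\infty\le1+C_{|h_l|}\le D.\tag{10}$$
On a coordinate where $\theta_l$ has a value $x\ne0$, the vector $d_l$ differs from $\langle c(h_l),w_l\rangle\operatorname{sign}x$ by at most $1$.

Consider a coordinate $x$ that is not written during a game, and let $\eta$ be the last step-size of that game. If $|x|\le D\eta$ before the winning step, then $|x|\le2D\eta$ after it. Otherwise the winning step does not change the sign of $x$, and by (8) it outweighs all earlier moves of the game by at least $\eta$. In both cases
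$$|x_{\rm end}|\le\max\big(|x_{\rm start}|-\eta,\ 2D\eta\big).$$

Now suppose that the coordinate is not written during steps $t,\dots,k-1$, where $t\ge0$ and $k-t\le M$. These steps contain $r\ge(k-t)/m-2$ complete games, and at most $m$ further steps at each end. Hence
$$|x_k|\le\big(|x_t|-r\eta_k/\rho\big)^++(2m+2)\rho D\eta_k.\tag{11}$$

For property 2 with $k\ge M$, take $t=k-M$. Then $|x_t|\le2\rho^2W\eta_k$ and $r\ge2\rho^3W$, so the positive part vanishes. For $k<M$, take $t=0$ and use $|x_0|\le\eta_0\le\rho\eta_k$.

For property 1, it remains to consider a coordinate last written at a step $t-1\ge k-M$. By (10) and property 2 at time $t-1$, or by the initialization, $|x_t|\le(W+2D')\eta_{t-1}$. Then (11) gives
$$|x_k|\le\rho(W+3D')\eta_k\le2\rho W\eta_k .$$

For property 3, take $\tau=W\eta_{k-1}$. Property 1 gives $\|\theta_k\|_\infty\le2\rho^2\tau$. On slot $k-1$, the iterate $\theta_k$ is within $2D'\eta_{k-1}$ of $\tau e(k-1,h_{k-1},\mathsf B_{k-1})$. On the next $M$ slots, property 2 bounds it by $\rho D'\eta_{k-1}$. Since $\varepsilon\tau=3\rho D'\eta_{k-1}$, all inequalities in (9) are strict.

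The induction is complete, and property 1 gives $\theta_k\to0$. ∎

### A.4 Proof of the main theorem

For (ii), apply Theorem 3 with $\rho=2$, $G_n(\theta)=\frac14\|\theta-e_1\|^2$ and $a_k=(k+M)^{-3/4}$. The pairs with $0<\alpha a_0<\bar\eta$ and $\theta_0\in\alpha a_0\mathsf U$ form the required open set.

For (i), we verify (A1)–(A3) with $\gamma_k=\alpha$ and $\mathcal F_k$ generated by $\xi_0,\dots,\xi_k$.

**(A1).** By Lemma 6(a), a step from $\Omega$ is a gradient step for one of finitely many $C^2$ functions. Apply Lemma 6(b) to the countably many finite compositions of such steps. For almost every $(\theta_0,\alpha)$, no word leads outside $\Omega$.

**(A2).** Let $K$ be the transition matrix. By irreducibility, the centered function $\xi\mapsto w_{\beta(\xi)}-u$ equals $\varphi-K\varphi$ for some $\varphi$. The conditional expectations in (A2) therefore telescope.

**(A3).** Let $\mathcal L_\xi$ be the set of words possible from state $\xi$, and let $\mathcal L_{\xi,h}=\{h':hh'\in\mathcal L_\xi\}$. We first show that some $\mathcal L_{\xi,h}$ is not beatable.

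Suppose otherwise, and enumerate the states as $\xi^1,\dots,\xi^d$. Play in $d$ phases. In phase $j$, with $h$ the word seen so far, use a strategy beating $\mathcal L_{\xi^j,h}$ for its full horizon. There are finitely many batches, so the total duration is bounded. Every sufficiently long word of $\mathcal L_{\xi^j}$ contains a win in phase $j$. The sampler would thus be beatable.

Fix $(\xi,h)$ with $\mathcal L_{\xi,h}$ not beatable, and set $L=d+|h|$. Given $\mathcal F_k$, choose a path of fewer than $d$ transitions from $\xi_k$ to $\xi$. Suppose that the chain follows this path and then outputs $hh'$. The resulting iterate is a function of $h'$, so a map $c$ as in (A3) defines a strategy in $h'$.

The set $\mathcal L_{\xi,h}$ contains words of every length on which this strategy never wins. Hence some path of $L+Q$ transitions from $\xi_k$ realizes the event in (A3). Its probability is at least $p_{\min}^{L+Q}$, where $p_{\min}$ is the least positive entry of $K$. Theorem 2 now applies. ∎

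### A.5 Proof of the corollary

Number the individual gradient steps by $k$ and put $a_k=(k+1)^{-s}$. Step $k$ belongs to a round $r$ with $(k+1)/2\le r+1\le k+1$. Hence $\gamma_k=\eta_k/a_k\in[\alpha\tilde m/2,\,2\alpha\tilde M]$. Let $\mathcal F_k$ be generated by $\theta_0$ and the draws of all rounds begun before step $k$.

If $\theta$ has a density at the start of a round, then so does $(\theta,\eta)$, because of $U$. By Lemma 6, each step of the round preserves the absolute continuity of this pair. Induction gives (A1).

Given the past, the batch of a round is independent of the round's length and multipliers. Rounds begun at or after step $k$ therefore contribute zero to the expectation in (A2). At most one other step contributes, which gives (A2).

Finally, a new round starts at step $k$ or $k+1$. Let $p_{\min}$ be the least positive probability of a batch. Each bet has mean zero, so with conditional probability at least $p\,p_{\min}$ a round consists of a single non-winning step. Thus (A3) holds with $L=1$ and $p_Q=(p\,p_{\min})^{Q+1}$. ∎

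## B The explicit examples

We prove Theorem 4. In this appendix $k$ indexes rounds, $(x_k,y_k)$ is the starting point of round $k$, $a_k=\alpha(k+1)^{-s}$ and $\eta_k=\gamma^{(k)}a_k$.

### B.1 The losses

For scheme (a), put $\ell=2$, $p=1-b/N$ and $\mu=3/p$. With $\psi_j=\min(x+|y_j|,0)$, define
$$\mathcal J_n=|x+1|+\kappa\|y\|_1+\Lambda|y_n|+\mu\Big(\psi_n-\frac1N\sum_j\psi_j\Big).$$

For scheme (b), put $\ell=N$, $p=1/2$ and $\mu=N+1$. With $x^-=\max(-x,0)$ and $\phi=\max(\min(y,x^-),-x^-)$, define
$$\mathcal J_{1,2}=|x+1|+\kappa|y|\pm(\Lambda y+\mu\phi),\qquad\mathcal J_n=|x+1|\quad(n\ge3).$$

In both cases $\mathcal J$ has the required form and a round has $\ell$ steps. The constants are
$$d=\frac{1-s}{2\ell\tilde M},\quad\kappa=\max\Big(2\mu,\frac{32R}{\tilde mpd}\Big),\quad K=\frac{4\kappa\tilde M}{\tilde m},\quad H=2\tilde M\big(K+1+\ell(1+\mu)\big),$$
$$\Lambda=N\big(\kappa+K+H/\tilde m+\ell(1+\mu)+1\big).$$
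We take $\alpha$ small in terms of these constants.

All kinks lie in finitely many hyperplanes. Until one of them is hit, the gradients take finitely many values, and the step-sizes are functions of these gradients. The displacement from $\theta_0$ therefore lies in a countable set that does not depend on $\theta_0$. For almost every $\theta_0$, no run ever meets the hyperplanes.

### B.2 One round

Write $\eta=\eta_k$. Call the round *positive* if $x_k>\ell\eta$. Then $x$ stays positive and decreases by $\eta$ at each step. Call the round *settled* if
$$\|y_k\|_\infty\le K\eta,\qquad x_k\ge-Ha_k .$$
Each step moves $x$ by at most $(1+\mu)\eta$, so for small $\alpha$ we have $x>-1$ throughout a settled round.

Define indicators $\zeta_{k,j}$ as follows. In (a), $\zeta_{k,j}=1$ if $j$ is not in the batch. In (b), $\zeta_{k,1}=1$ if sample $2$ precedes sample $1$ and $y_k>0$, or if sample $1$ precedes sample $2$ and $y_k<0$. For fixed $j$, these are independent Bernoulli variables of parameter $p$.

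We claim that every positive or settled round satisfies
$$|y_{k+1,j}|\le\max\big(|y_{k,j}|-\zeta_{k,j}\kappa\eta/2,\ 2\kappa\eta\big),\tag{12}$$
and that in a settled round
$$x_k\le-(K+1)\eta\quad\Longrightarrow\quad x_{k+1}=x_k+\eta.\tag{13}$$

**Scheme (a).** Let $w$ be the weight vector of the batch and $\chi_j=\mathbf 1_{\{x+|y_j|<0\}}$. The mini-batch derivatives are
$$\partial_x=1+\mu\sum_j(w_j-1/N)\chi_j,\qquad\partial_{y_j}=\operatorname{sign}(y_j)\big(\kappa+\Lambda w_j+\mu(w_j-1/N)\chi_j\big).$$
Coordinates outside the batch move towards zero at a speed in $[\kappa/2,\kappa]$, which gives (12) for them.

Let $j$ be in the batch. In a positive round, $y_j$ makes two steps of equal length towards zero, and this cannot increase $|y_j|$. In a settled round, the choice of $\Lambda$ makes the first step cross zero and land where $\chi_j=0$. The second step brings $y_j$ back to its initial value, shifted in the direction of zero by at most $\mu\eta$. This proves (12).

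Under the hypothesis of (13), all $\chi_j$ equal $1$ at the first step, so $\partial_x=1$. At the second step, $\chi_j=1$ exactly for $j$ outside the batch, so $\partial_x=1-\mu p=-2$. This proves (13).

**Scheme (b).** Only samples $1$ and $2$ move $y$, and
$$\partial_y\phi=\chi:=\mathbf 1_{\{|y|<-x\}},\qquad\partial_x\phi=-\operatorname{sign}(y)\,\mathbf 1_{\{-|y|<x<0\}} .$$
When the second of these two samples is used, $\chi=0$. This is immediate in a positive round, and follows from the choice of $\Lambda$ in a settled round.

By symmetry let $y_k>0$, and let $\chi$ now denote the value at the first of the two samples. If sample $2$ comes first, then $y_{k+1}=y_k-(2\kappa-\mu\chi)\eta$. If sample $1$ comes first and $y$ changes sign, then $y_{k+1}=y_k-\mu\chi\eta$. If it does not change sign, the round is positive and $y_{k+1}=y_k-2\kappa\eta$. In all cases (12) holds.

Under the hypothesis of (13), every step has $\partial_x=1$, except at the second of the two samples. There $-|y|<x<0$, with $y>0$ if the sample is $1$ and $y<0$ if it is $2$. So $\partial_x=1-\mu$ at that step, and the total displacement is $(\mu-N)\eta=\eta$.

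### B.3 All rounds

Let $k_1$ be the largest integer with $\alpha k_1^{1-s}\le d$. Then $\ell\sum_{k<k_1}\eta_k\le1/2$, so the first $k_1$ rounds are positive and $x_{k_1}\ge1/2$. For small $\alpha$ we also have $ka_k\ge d/4$ for all $k\ge k_1$.

By Hoeffding's inequality and a union bound, the event
$$\sum_{k/2\le t<k}\zeta_{t,j}\ge pk/4\qquad\text{for all }j\text{ and all }k\ge k_1$$
has probability at least $1-Ce^{-k_1/C}$. This is the announced bound after adjusting $C$. On this event, for small $\alpha$ and all $k\ge k_1$,
$$\sum_{k/2\le t<k}\zeta_{t,j}\kappa\eta_t/2\ \ge\ \kappa\tilde mpd/32\ \ge\ \max(R,\,2\kappa\tilde M\alpha).\tag{14}$$

We show by induction that every round $k\ge k_1$ is settled. Suppose that all earlier rounds are positive or settled, and iterate (12). Then $|y_{k,j}|$ is at most the largest of the following terms: $|y_{0,j}|$ and the $2\kappa\eta_l$ with $l<k$, each reduced by all later decrements. By (14), the initial term and the terms with $l<k/2$ are non-positive. The others are at most $4\kappa\tilde Ma_k\le K\eta_k$.

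The bound on $x$ holds at $k_1$. Suppose that round $k$ is settled. If $x_k>-(K+1)\eta_k$, then
$$x_{k+1}\ge-\big(K+1+\ell(1+\mu)\big)\tilde Ma_k=-Ha_k/2\ge-Ha_{k+1}.$$
Otherwise (13) gives $x_{k+1}\ge-(H-\tilde m)a_k$. This is at least $-Ha_{k+1}$ once $k_1$ is large, since $a_{k+1}/a_k\to1$. The induction is complete.

Hence $y_k\to0$ and $\liminf x_k\ge0$. A positive round decreases $x$ by $\ell\eta_k$, and any other round ends with $x_{k+1}\le\ell(2+\mu)\eta_k$. Since $\eta_k\to0$ and $\sum\eta_k=\infty$, we get $\limsup x_k\le0$. The iterates inside round $k$ are within $O(\eta_k)$ of $(x_k,y_k)$, so the whole sequence converges to $0$. ∎
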